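# Shift-and-Invert Meets Trial and Error: What a Wrong Shift Is Worth in Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shift-and-invert preconditioning needs a shift slightly above the largest eigenvalue. The standard procedure with guarantees approaches that eigenvalue from above and never overshoots, whereas implementations often guess. We determine how many linear solves guessing can save when a shift that is too small is rejected, as in a failed Cholesky factorization. Consider $n\times n$ matrices with spectrum in $[0,1]$ whose largest eigenvalue has multiplicity $p$ and eigengap at least $\Delta$. With $S$ distinct accepted shifts and at most $k$ rejections, over a wide range of parameters, finding a leading eigenvector with high probability takes

$$
\frac{c}{k+1}\,S\left(\Delta^{-1/(2S)}-1\right)\log\frac np
$$

solves, where $2/\pi^2-o(1)\le c\le 1/4+o(1)$. The constant tends to $2/\pi^2$ when $S\gg\log(1/\Delta)$ and to $1/4$ when $S\ll\log(1/\Delta)$. In both regimes, permission to be wrong once halves the work. The upper bound comes from an optimistic shift rule for the shift-and-inverted power method. The lower bound holds for all adaptive randomized algorithms, and hence for every step-size scheme.

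## 1 Introduction

Shift-and-invert methods find a leading eigenvector of a real symmetric matrix $\mathbf A$ by solving linear systems in $\sigma\mathbf I-\mathbf A$. The shift $\sigma$ has to exceed the largest eigenvalue $\lambda_1$ for these systems to be positive definite, and it has to be close to $\lambda_1$ for the outer iteration to be fast. Such methods therefore have a crude phase, which locates the shift, and an accurate phase, which uses it [Garber and Hazan, 2015, Garber et al., 2016, Wang et al., 2017].

Xu [2018], who studied step-size schemes for the accurate phase, treats the crude phase in two ways. The analysis relies on a cautious procedure that lowers the shift $O(\log\frac1\Delta)$ times and stays above $\lambda_1$ throughout. The experiments use a single guess, namely a Rayleigh quotient plus the norm of a Riemannian gradient. The guess is cheap, but it can fall below $\lambda_1$. This contrast suggests the following question.

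*If the shift may take only $S$ valid values and may be wrong $k$ times, how many solves are needed?*

The three resources have a direct meaning for factorization-based solvers. An accepted shift is a successful Cholesky factorization, a wrong shift is a failed one, and a solve is a pair of triangular substitutions. Write

$$
L=\log\frac np,\qquad D=\log\frac1\Delta,\qquad K=k+1 .
$$

The cautious crude phase takes $O(LD)$ solves and is never wrong. Bisection takes $O(L+D)$ solves and may be wrong $\Theta(D)$ times. We show that the trade-off is governed by

$$
T_0=\frac{L}{K}\,S\left(e^{D/(2S)}-1\right). \tag{1}
$$

In particular, with no limit on the number of shifts, the optimal number of solves is asymptotically $LD/(\pi^2K)$.

The division by $K$ comes from the potential $\psi(\mathbf x)=-2\log\|\mathbf V_p^\top\mathbf x\|_2$ of Xu [2018], where the orthonormal columns of $\mathbf V_p$ span the leading eigenspace. A random start has $\psi\approx L$. Our algorithm chooses shifts as if the potential were only $L/K$. A rejection then proves that some combination of the vectors already computed has potential smaller by $L/K$, and this can happen at most $k$ times. For the converse, we hide $K$ nested layers of spectrum, each with about $e^{-L/K}$ times the dimension of the one before. An algorithm that moves too quickly can be made to run into every layer.

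Section 2 reviews earlier work. Section 3 states the main result and analyzes the solver, and Section 4 proves the lower bound. Section 5 discusses consequences and limitations.

## 2 Related Work

Balancing factorizations against solves is an old concern in spectral transformation Lanczos codes [Ericsson and Ruhe, 1980, Grimes et al., 1994], and failed factorizations guide the shift search of Moré and Sorensen [1983] for trust-region steps. Ruhe [1984] introduced rational Krylov spaces, which retain information across changes of shift. Kuczyński and Woźniakowski [1992] analyzed Lanczos from a random start. Van Dorsselaer et al. [2000] turned the growth of Lanczos polynomials into probabilistic upper bounds on $\lambda_1$. Our shift rule is a rational version of their idea, run at a deliberately overconfident level. The rational functions in our analysis go back to Chebyshev and Markov. Similar products and the constant $\pi^2$ appear in Newman [1964] and in bounds for Zolotarev numbers [Beckermann and Townsend, 2017].

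The closest lower bounds concern matrix-vector products. Simchowitz et al. [2018] proved that $\Omega(\log n/\sqrt\Delta)$ products are needed for a leading eigenvector. Chewi et al. [2024] reduced adaptive algorithms on rotationally invariant inputs to block Krylov methods. Bakshi and Narayanan [2023] applied that reduction to low-rank approximation, and Dereziński et al. [2026] and Chen et al. [2026] gave recent bounds for linear systems. From this line of work we borrow randomly rotated matrices with highly repeated eigenvalues, the reduction to inner products, and the Gaussian approximation of Wishart matrices. Those bounds do not cover shifted solves or the information carried by a rejection. We know of no published lower bound for the trade-off studied here. Table 1 summarizes the comparison.

Table 1: Queries needed for a leading eigenvector to constant accuracy.

| Method | Accepted shifts | Rejections | Queries |
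|---|---|---|---|
| Products only, $p=1$ [Simchowitz et al., 2018] | 1 | 0 | $\Theta(L/\sqrt\Delta)$ |
| Crude phase [Garber and Hazan, 2015, Wang et al., 2017] | $O(D)$ | 0 | $O(LD)$ |
| Bisection and inverse iteration | $O(D)$ | $O(D)$ | $O(L+D)$ |
| This work, upper and lower bounds | $S$ | $k$ | $\Theta(T_0)$ |
| This work, upper and lower bounds | $S\ll D$ | $k$ | $\sim LS\Delta^{-1/(2S)}/(4K)$ |
| This work, upper and lower bounds | $S\gg D$ | $k$ | $\sim LD/(\pi^2K)$ |

## 3 Optimistic Shift-and-Invert Solver

Let $\mathcal A(n,p,\Delta)$ be the set of real symmetric $n\times n$ matrices with

$$
1\ge\lambda_1=\dots=\lambda_p,\qquad \lambda_p-\Delta\ge\lambda_{p+1}\ge\dots\ge\lambda_n\ge0 .
$$

For a unit vector $\mathbf x$, put $\sin^2\theta(\mathbf x)=1-\|\mathbf V_p^\top\mathbf x\|_2^2$.

An algorithm knows $n,p,\Delta$ and accesses $\mathbf A$ through queries $(\sigma,\mathbf x)$. If $\sigma>\lambda_1$, the query is *accepted* and the answer is $(\sigma\mathbf I-\mathbf A)^{-1}\mathbf x$. Otherwise it is *rejected*, and nothing else is returned. The product $\mathbf A\mathbf x$ counts as the accepted query with shift $\sigma=\infty$. Queries may be adaptive and randomized, and all other computation is free.

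A *$(T,S)$-algorithm* makes at most $T$ queries and tries no new shift once $S$ distinct shifts have been accepted. These limits are enforced on every input. Given $k\ge0$ and $\epsilon\in(0,\frac12]$, a run *succeeds* if it has at most $k$ rejections and returns a unit vector $\hat{\mathbf x}$ with $\sin^2\theta(\hat{\mathbf x})\le\epsilon$.

Asymptotic statements refer to sequences of parameters with $L\to\infty$ and

$$
K=o(S),\qquad K\log L=o(D),\qquad K^2\log(LD)+\frac{KD}{S}=o(L),\qquad \log\frac1\epsilon=O(L). \tag{2}
$$

For a polynomially small gap $\Delta=(p/n)^{\Theta(1)}$, the first three conditions reduce to $K=o(S)$ and $K=o(\sqrt{L/\log L})$.

**Theorem 3.1** *Assume (2), fix $\delta\in(0,1)$, and let $(\underline c,\overline c)=(2/\pi^2,1/4)$. The following statements hold for all sufficiently large $L$.*

*(a) There is a $(T,S)$-algorithm with $T\le(1+\delta)\,\overline c\,T_0$ that fails with probability at most $2(p/n)^{\delta/4}$ on each matrix in $\mathcal A(n,p,\Delta)$.*

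*(b) Every $(T,S)$-algorithm with $T\le(1-\delta)\,\underline c\,T_0$ fails on some matrix in $\mathcal A(n,p,\Delta)$ with probability at least*

$$
\frac12\left(\frac{\delta}{10K}\min\Big\{1,\frac SD\Big\}\right)^{K}=\Big(\frac pn\Big)^{o(1)} .
$$

*If $S/D\to\infty$, both statements hold with $\underline c=\overline c=2/\pi^2$. If $S/D\to0$, both hold with $\underline c=\overline c=1/4$.*

The theorem thus locates the number of queries at which a polynomially small failure probability becomes possible. For fixed $k$ and $S=\Omega(D)$, the failure probability in (b) is bounded below by a positive constant.

We now describe the algorithm. After $t$ unnormalized power steps with shifts $\sigma_1\ge\dots\ge\sigma_t>\lambda_1$, we hold the vectors $\mathbf y_s=q_s(\mathbf A)^{-1}\mathbf x_0$ for $0\le s\le t$, where $q_s(z)=\prod_{i\le s}(\sigma_i-z)$. The functions $1/q_0,\dots,1/q_t$ form a basis of

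$$
\mathcal R_t=\{P/q_t:\ P\text{ a real polynomial},\ \deg P\le t\}.
$$

Let $\mathbf G_t$ be the Gram matrix of $\mathbf y_0,\dots,\mathbf y_t$, and let $\mathbf a_t(z)=(1/q_s(z))_{s=0}^t$. The reciprocal Christoffel function

$$
\kappa_t(z)=\max_{0\ne r\in\mathcal R_t}\frac{r(z)^2}{\|r(\mathbf A)\mathbf x_0\|_2^2}=\mathbf a_t(z)^\top\mathbf G_t^{-1}\mathbf a_t(z)
$$

can be evaluated without further queries. For $t\ge1$ it is continuous on $(-\infty,\sigma_t)$ and tends to infinity at $\sigma_t$.

We may assume that $\mathbf G_t$ is nonsingular. Otherwise the smallest invariant subspace containing $\mathbf x_0$ has dimension at most $t$ and is spanned by $\mathbf y_1,\dots,\mathbf y_t$. The identities $\mathbf A\mathbf y_s=\sigma_s\mathbf y_s-\mathbf y_{s-1}$ determine $\mathbf A$ on that subspace, so we can stop with an exact leading eigenvector whenever $\psi(\mathbf x_0)<\infty$.

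---

**Algorithm 1** Optimistic Shift-and-Invert Eigensolver

---

1. **Input:** number of shifts $S$, round length $m$, increment $\phi$, final length $M$.
2. Draw $\mathbf x_0$ uniformly from the unit sphere. Set $\sigma=2$ and level $j=1$.
3. **while** fewer than $S$ shifts, including the initial one, have been accepted **do**
   - Take $m$ more power steps with shift $\sigma$. Let $t$ be the total number taken.
   - Set $\hat\sigma=\sup\{z\in[0,\sigma):\kappa_t(z)\le e^{j\phi}\}$, with $\sup\emptyset=0$.
   - Test $\hat\sigma$ with one query. If it is accepted, set $\sigma=\hat\sigma$. Otherwise set $j=j+1$.
4. Run $M$ Lanczos steps on $\mathbf B=(\sigma\mathbf I-\mathbf A)^{-1}$ from $\mathbf x_0$, and return the leading Ritz vector.

---

### 3.1 Analysis

The effect of one solve at logarithmic distance $v>0$ is measured by

$$
g(v)=\log\frac{1+e^{-v/2}}{1-e^{-v/2}}=2\sum_{i\text{ odd}}\frac{e^{-iv/2}}{i}. \tag{3}
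$$

Put $\Phi(h)=\sum_{i\ge1}g(ih)$. The following guarantee needs no asymptotic assumptions.

**Theorem 3.2** *Let $S\ge1$, $k\ge0$ and $\Psi,\omega>0$. Set $\phi=\Psi/K$, $h=(D+\log2+K\omega)/S$, and*

$$
m=1+\left\lfloor\frac{\phi+\log4}{2(1-e^{-\omega/2})\Phi(h)}\right\rfloor,\qquad
M=1+\left\lceil\frac{e^{h/2}}2\Big(\Psi+h+\log\frac8\epsilon\Big)\right\rceil .
$$

*If $\mathbf A\in\mathcal A(n,p,\Delta)$ and $\psi(\mathbf x_0)<\Psi$, Algorithm 1 succeeds after at most $(S+k)(m+1)+M$ queries.*

We use two lemmas, proved in the supplementary material.

**Lemma 3.3** *For every integer $I\ge1$, $\sum_{i=1}^I g(ih)\ge(1-e^{-Ih/2})\Phi(h)$. The function $c(h)=[2\Phi(h)(e^{h/2}-1)]^{-1}$ increases from $2/\pi^2$ to $1/4$ as $h$ goes from $0$ to $\infty$.*

**Lemma 3.4** *Let $u(z)=-\log(z-\lambda_1)$. Then $\kappa_t(\lambda_1)\le e^{\psi(\mathbf x_0)}$, and for $t_0<t$ and $\lambda_1<z<\sigma_t$,*

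$$
\kappa_t(z)\ge\frac14\,\kappa_{t_0}(\lambda_1)\exp\Big(2\sum_{s=t_0+1}^{t}g\big(u(z)-u(\sigma_s)\big)\Big).
$$

**Proof of Theorem 3.2**

*Rejections.* Suppose that a proposal is rejected at level $j$. Then $\kappa_t>e^{j\phi}$ on $(\lambda_1,\sigma)$. By continuity and Lemma 3.4,

$$
e^{j\phi}\le\kappa_t(\lambda_1)<e^{K\phi}. \tag{4}
$$

Hence $j\le k$, and there are at most $k$ rejections. The loop runs at most $S-1+k$ times, which gives the query count.

*Progress of the shifts.* Let $u_1<\dots<u_S$ be the values of $u$ at the accepted shifts. Group the moves $u_i\to u_{i+1}$ by the level at which they were accepted. This gives at most $K$ groups of consecutive moves.

Consider a group at level $j$ that leads from $u_a$ to $u_b$. Let $t_0$ be the number of power steps taken before level $j$ began. Then $\kappa_{t_0}(\lambda_1)\ge e^{(j-1)\phi}$, by (4) if $j>1$ and by $\kappa_0=1$ if $j=1$. Between time $t_0$ and the acceptance of $u_i$, where $a<i\le b$, each of the shifts numbered $a,\dots,i-1$ is used for $m$ steps. An accepted proposal satisfies $\kappa_t(\hat\sigma)\le e^{j\phi}$, so Lemma 3.4 gives

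$$
2m\sum_{l=a}^{i-1}g(u_i-u_l)\le\phi+\log4 . \tag{5}
$$

Choose $i\in\{a,\dots,b\}$ to minimize $u_i-ih$. Then $u_i-u_l\le(i-l)h$ for $a\le l\le i$. If $(i-a)h\ge\omega$, Lemma 3.3 shows that the left side of (5) is at least $2m(1-e^{-\omega/2})\Phi(h)$, contrary to the choice of $m$. Therefore $(i-a)h<\omega$, and

$$
u_b\ge u_i+(b-i)h\ge u_a+(b-a)h-\omega .
$$

Summing over the groups and using $u_1\ge-\log2$, we obtain $u_S\ge D-h$. The final shift thus satisfies $\sigma-\lambda_1\le\Delta e^h$.

*Accurate phase.* The eigenvalues $\mu_i$ of $\mathbf B$ are positive and satisfy $\mu_1/\mu_{p+1}\ge1+e^{-h}$. The Chebyshev polynomial of degree $M-1$ for $[0,\mu_{p+1}]$ has value at least

$$
\tfrac12(1+2e^{-h/2})^{M-1}\ge\tfrac12\exp\big((M-1)e^{-h/2}\big)
$$

at $\mu_1$. The Krylov space therefore contains a unit vector $\mathbf x$ with

$$
\sin^2\theta(\mathbf x)\le4\exp\big(\Psi-2(M-1)e^{-h/2}\big)\le\tfrac12\epsilon e^{-h}.
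$$

The Ritz vector maximizes the Rayleigh quotient on that space, so

$$
(\mu_1-\mu_{p+1})\sin^2\theta(\hat{\mathbf x})\le\mu_1-\hat{\mathbf x}^\top\mathbf B\hat{\mathbf x}\le\mu_1\sin^2\theta(\mathbf x).
$$

Since $\mu_1/(\mu_1-\mu_{p+1})\le2e^h$, we conclude that $\sin^2\theta(\hat{\mathbf x})\le\epsilon$. $\square$

**Proof of Theorem 3.1(a)**

The inequality $\min\{x,\frac12\}e^x\le2(e^x-1)$ for $x>0$ gives

$$
\min\{S,D\}\,e^{D/(2S)}\le4S\big(e^{D/(2S)}-1\big). \tag{6}
$$

In particular, changing $D$ by $o(\min\{S,D\})$ changes $T_0$ by a factor $1+o(1)$.

Replace $S$ by $\min\{S,\lceil D\sqrt{L/K}\rceil\}$. This also changes $T_0$ by a factor $1+o(1)$, and it preserves (2). Take $\Psi=(1+\delta/2)L$ and $\omega=\sqrt{\min\{S,D\}/K}$. Then $\omega\to\infty$ and $K\omega=o(\min\{S,D\})$. By Lemma 3.3, $m=\Omega(LD/(KS))\to\infty$ and

$$
(S+k)(m+1)=\big(1+\tfrac\delta2+o(1)\big)\,c(h)\,T_0 .
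$$

Moreover, $M=O(Le^{D/(2S)})=o(T_0)$ by (2) and (6). We always have $c(h)\le1/4$, and $c(h)\to2/\pi^2$ if $S/D\to\infty$.

Finally, for a uniform unit vector and $0<a<1$, Lemma 2.2 of Dasgupta and Gupta [2003] gives

$$
\Pr\big[\|\mathbf V_p^\top\mathbf x_0\|_2^2\le ap/n\big]\le(ae^{1-a})^{p/2}.
$$

With $a=e^{-\delta L/2}$, this yields $\Pr[\psi(\mathbf x_0)\ge\Psi]\le2(p/n)^{\delta/4}$. Stopping the algorithm if it exhausts its query budget completes the proof. $\square$

## 4 Lower Bound

The lower bound also has a non-asymptotic form. Throughout, $C$ denotes a sufficiently large absolute constant, and $g(0)=\infty$.

**Theorem 4.1** *Let $H>0$, $\ell\ge0$ and $0<W\le S/2$. Put $\eta=W/S$, $\beta=1-e^{-\eta}$ and $U=D-\log8-k\log(1/\beta)$. Suppose that*

$$
1\le T<HS\;\frac{e^{(U-2W)/(2S)}-e^{\ell/2}}{\min\{\pi^2/4,\ e^{\ell/2}g(\ell)\}} . \tag{7}
$$

*Then every $(T,S)$-algorithm fails on some matrix in $\mathcal A(n,p,\Delta)$ with probability at least*

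$$
\Big(\frac{W}{KU}\Big)^K-CK(T+D)^6e^{H-L/(2K)} .
$$

The proof rests on two lemmas, again proved in the supplementary material. The first says that a small block of spectrum stays invisible until enough solves have been spent near it. A *random rotation* of a matrix is its conjugate by an independent Haar orthogonal matrix. A *test* is a query algorithm with output 0 or 1.

**Lemma 4.2** *For each $T\ge1$ and $\Delta\in(0,1)$, there is an integer $N\le C(T+D)^2$ with the following property. Let $b\in[\frac12,1)$, let $r$ be a positive integer, and let $r^{-1/2}\le\rho\le1/(CN^3)$. There is a random $r\times r$ diagonal matrix $\boldsymbol\Lambda$ with $N$ distinct eigenvalues, the largest equal to $b$ and the smallest equal to $0$, for which the statement below holds.*

*Let $b+\Delta\le b'\le1$, $H\ge0$ and $1\le r'\le\rho^2e^{-2H}r$. Let $\mathbf C$ be a possibly empty symmetric matrix with spectrum in $[0,b]$. Let $\mathbf E$ be a symmetric $r'\times r'$ matrix with at most $N$ distinct eigenvalues, all in $[0,b']$. Then $\boldsymbol\Lambda$ has more than $r'$ zero eigenvalues; delete $r'$ of them to obtain $\boldsymbol\Lambda^-$. Suppose that a test always makes at most $T$ queries, with shifts $\sigma_s>b'$ satisfying*

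$$
\sum_s g\left(\log\frac{1/b-1/\sigma_s}{1/b-1/b'}\right)\le H. \tag{8}
$$

*Then its probabilities of returning 1 on random rotations of $\mathbf C\oplus\boldsymbol\Lambda$ and of $\mathbf C\oplus\boldsymbol\Lambda^-\oplus\mathbf E$ differ by at most $CN^3\rho$.*

The second lemma says that a short run leaves many scales at which such a block could be hidden. Fix an interval $J$ of length $U$, and let $\mathbf u=(u_1,u_2,\dots)$ be a finite list of real numbers. A *record* is an entry larger than all earlier entries. For $v\in J$, consider the longest prefix of $\mathbf u$ whose entries are all smaller than $v$. Call $v$ *exposed* if the entries of this prefix satisfy

$$
u_s\le v-\eta\ \text{ for all }s,\qquad\sum_sg(v-u_s)\le H. \tag{9}
$$

Let $X(\mathbf u)$ be the set of exposed points, and write $|\cdot|$ for Lebesgue measure.

**Lemma 4.3** *Under (7), every list with at most $T$ entries and at most $S$ records satisfies $|X(\mathbf u)|\ge W$.*

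**Proof of Theorem 4.1**

*The matrices.* Condition (7) implies $U>2W$. Take $J=[\log2,\log(\beta^k/(4\Delta))]$, which has length $U$. For $v_1,\dots,v_K\in J$, define edges $b_0<\dots<b_K$ by

$$
b_0=\frac12,\qquad\frac1{b_j}-\frac1{b_{j+1}}=\beta^je^{-v_{j+1}} .
$$

Since $\beta\le\frac12$, we have $b_K<1$. Also $b_{j+1}-b_j\ge\frac14\beta^je^{-v_{j+1}}\ge\Delta$.

Let $n_j=\lceil ne^{-jL/K}\rceil$, so that $n_0=n$, $n_K=p$ and $n_{j+1}/n_j\le2e^{-L/K}$. We apply Lemma 4.2 with $T+1$ in place of $T$, with $H+4$ in place of $H$, and with $\rho=2e^{H+4-L/(2K)}$. We may assume $\rho\le1/(CN^3)$, since the theorem is otherwise trivial.

For $j\le k$, let $\boldsymbol\Lambda_j$ be the matrix of that lemma with $(b,r)=(b_j,n_j)$, drawn independently for different $j$. Delete $n_{j+1}$ zeros to obtain $\boldsymbol\Lambda_j^-$. Set $\boldsymbol\Lambda_K=b_K\mathbf I_p$, and let $\mathbf A_j$ be a random rotation of

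$$
\boldsymbol\Lambda_0^-\oplus\dots\oplus\boldsymbol\Lambda_{j-1}^-\oplus\boldsymbol\Lambda_j .
$$

This matrix has size $n$ and largest eigenvalue $b_j$, and its law depends only on $v_1,\dots,v_j$. Moreover, $\mathbf A_K\in\mathcal A(n,p,\Delta)$. Write $\Pr_j$ for probabilities of runs on $\mathbf A_j$.

*Stages and depths.* After the algorithm returns, append $K$ dummy queries with shift $0$. These do not count against it. Put $t_0=0$, and let $t_{i+1}$ be the first query after $t_i$ whose shift is at most $b_{i+1}$. The queries strictly between $t_i$ and $t_{i+1}$ are the *regular* queries of stage $i$. Define

$$
d_i(\sigma)=\log\frac{\beta^i}{1/b_i-1/\sigma}\quad(\sigma>b_i),\qquad d_i(\sigma)=\infty\quad(\sigma\le b_i).
$$

Then $\sigma\le b_{i+1}$ if and only if $d_i(\sigma)\ge v_{i+1}$. A regular query of stage $i$ is assigned the *depth* $u_s=d_i(\sigma_s)$. The definition of $b_{i+1}$ gives

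$$
d_i(\sigma)\le v_{i+1}-\eta\quad\Longrightarrow\quad\sigma>b_{i+1}\ \text{ and }\ d_{i+1}(\sigma)\le d_i(\sigma), \tag{10}
$$

because in that case $1/b_{i+1}-1/\sigma\ge(1-e^{-\eta})(1/b_i-1/\sigma)$.

Let $\mathbf u^{(i)}$ list the depths of all regular queries before $t_i$. Let $\mathcal E_j$ be the event that both of the following hold.

1. For each $1\le i\le j$, the whole list $\mathbf u^{(i)}$ satisfies (9) with $v=v_i$.
2. $|X(\mathbf u^{(j)})\cap(-\infty,\max\mathbf u^{(j)}]|\le jW/K$, where $\max\emptyset=-\infty$.

This event depends only on $v_1,\dots,v_j$ and the shifts up to time $t_j$. The event $\mathcal E_0$ is certain.

*There is room for the next layer.* Let $j\le k$, and consider a run on $\mathbf A_j$ in $\mathcal E_j$. Extend $\mathbf u^{(j)}$ to a list $\mathbf u$ by appending the values $d_j(\sigma_s)$ of the queries after $t_j$, stopping before the first infinite value. The dummy queries ensure that an infinite value occurs.

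By (10), all queries represented in $\mathbf u$ were accepted, and reusing a shift cannot create a record. Thus $\mathbf u$ has at most $T$ entries and at most $S$ records. Lemma 4.3 gives $|X(\mathbf u)|\ge W$. Extending a list does not change the exposed points at or below its maximum. Hence the set

$$
\big\{v\in X(\mathbf u):\ v>\max\mathbf u^{(j)},\ \ |X(\mathbf u)\cap(-\infty,v]|\le(j+1)W/K\big\}
$$

has measure at least $W/K$. If $v_{j+1}$ lies in this set, then $\mathbf u^{(j+1)}$ is the longest prefix of $\mathbf u$ below $v_{j+1}$, and both conditions of $\mathcal E_{j+1}$ hold. Therefore

$$
\frac1U\int_J{\Pr}_j(\mathcal E_{j+1})\,dv_{j+1}\ge\frac{W}{KU}{\Pr}_j(\mathcal E_j). \tag{11}
$$

*The next layer goes unnoticed.* Fix $v_1,\dots,v_{j+1}$. The following test decides $\mathcal E_{j+1}$ on both $\mathbf A_j$ and $\mathbf A_{j+1}$. It simulates the algorithm and rejects the queries $t_1,\dots,t_j$ itself, which is correct because their shifts are at most $b_j$. It returns 0 before making any regular query that would violate condition 1 of $\mathcal E_{j+1}$. On reaching query $t_{j+1}$, it evaluates the event without making that query.

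By (10), every query actually made has $\sigma_s>b_{j+1}$ and $d_j(\sigma_s)\le u_s$. With $(b,b')=(b_j,b_{j+1})$, the sum in (8) is therefore

$$
\sum_sg\big(v_{j+1}-d_j(\sigma_s)\big)\le\sum_sg(v_{j+1}-u_s)\le H .
$$

Condition on all blocks other than $\boldsymbol\Lambda_j$, and apply Lemma 4.2 with $\mathbf E=\boldsymbol\Lambda_{j+1}$. This gives

$$
{\Pr}_{j+1}(\mathcal E_{j+1})\ge{\Pr}_j(\mathcal E_{j+1})-CN^3\rho. \tag{12}
$$

*The last layer causes failure.* For $j=k$, modify the test when $\mathcal E_K$ occurs and $t_K$ is a dummy query. The algorithm has then already returned $\hat{\mathbf x}$. Make one more query, with shift $\sigma^*=b_K+(b_K-b_k)/2$, and return 1 only if

$$
\hat{\mathbf x}^\top(\sigma^*\mathbf I-\mathbf A)^{-1}\hat{\mathbf x}<\frac1{b_K-b_k}. \tag{13}
$$

The ratio inside the logarithm in (8) is at least $6/5$ for this query, so it adds less than 4 to the sum.

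On $\mathbf A_k$, inequality (13) always holds, so the test still returns 1 exactly on $\mathcal E_K$. On $\mathbf A_K$, output 1 implies failure. Indeed, either $t_1,\dots,t_K$ are $k+1$ real rejections, or (13) holds and forces $\|\mathbf V_p^\top\hat{\mathbf x}\|_2^2<\frac12$. Thus (12) holds for $j=k$ with the failure probability on its left side.

Average over independent uniform $v_1,\dots,v_K\in J$, and apply (11) and (12) repeatedly. The average failure probability is at least $(W/(KU))^K-CKN^3\rho$, which proves the theorem. $\square$

**Proof of Theorem 3.1(b)**

If $S>LD$, then $T\le T_0\le LD$, and we may replace $S$ by $\lceil LD\rceil$. This changes $T_0$ by a factor $1+o(1)$. Put

$$
\delta'=\delta/10,\qquad H=(1-\delta')\frac{L}{2K},\qquad W=\delta'\min\{S,D\}.
$$

Then $\log(1/\beta)$ is $O(1)$ for $S\le D$ and $O(\log L)$ for $S>D$. By (2), $U=D-o(\min\{S,D\})$. Hence $U-2W\ge D-3\delta'\min\{S,D\}$ for large $L$, and (6) gives

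$$
e^{(U-2W)/(2S)}-1\ge(1-6\delta')\big(e^{D/(2S)}-1\big).
$$

With $\ell=0$, the right side of (7) is at least $(1-7\delta')\frac2{\pi^2}T_0$. If $S/D\to0$, take $\ell=\sqrt{D/S}$ instead. Then $e^{\ell/2}g(\ell)\to2$, and the right side is at least $(1-7\delta'-o(1))\frac14T_0$. In either case (7) holds.

Finally, $\log(T+D)=O(\log(LD)+D/S)=o(L/K)$. The error term in Theorem 4.1 is therefore $e^{-\Omega(L/K)}$. The main term is at least $(W/(KD))^K$, which is $e^{-o(L/K)}$ by (2). $\square$

## 5 Discussions

We determined the trade-off between solves, shifts and rejections to within a factor $\pi^2/8+o(1)$ throughout the range (2), and to leading order when $S\ll D$ or $S\gg D$. In those two regimes, no choice of step-sizes, momentum or starting blocks improves the leading constant of Algorithm 1.

The result also gives an exchange rate between successful and failed factorizations. Let $k$ be fixed and $S\sim\alpha\sqrt D$. Replacing the budget $(S,k)$ by $(S-1,k+1)$ multiplies the optimal number of solves by

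$$
\frac{k+1}{k+2}\,e^{1/(2\alpha^2)}+o(1).
$$

Reserving one factorization in advance for a wrong guess therefore starts to pay at $S\sim\sqrt{\log_4(1/\Delta)}$.

The exact constant for $S=\Theta(D)$ remains open. Our upper bound there is $c(D/S)\,T_0$, and we do not know whether unevenly spaced shifts can improve it. When $S\ll D$ or $k\to\infty$, Theorem 3.1(b) also does not exclude faster algorithms with a constant failure probability. Finally, our model has exact solves of unit cost, and a rejection reveals only that $\sigma\le\lambda_1$. Inexact solves, numerical stability and practical performance have not been examined here.

# Supplementary Material

**Proof of Lemma 3.3**

By (3), $g(v+a)\le e^{-a/2}g(v)$ for $a\ge0$. Hence $\sum_{i>I}g(ih)\le e^{-Ih/2}\Phi(h)$, which is the first claim. With $y=e^{h/2}$, summing geometric series in (3) gives

$$
\Phi(h)(y-1)=2\sum_{i\text{ odd}}\frac1{i\,(1+y+\dots+y^{i-1})}.
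$$

The right side decreases from $2\sum_{i\text{ odd}}i^{-2}=\pi^2/4$ to $2$. $\square$

**Proof of Lemma 3.4**

The first claim follows from $\|r(\mathbf A)\mathbf x_0\|_2^2\ge r(\lambda_1)^2e^{-\psi(\mathbf x_0)}$.

For the second, let $r_1=P/q_{t_0}$ attain $\kappa_{t_0}(\lambda_1)$. Replace each zero $\zeta$ of $P$ with $\operatorname{Re}\zeta>\lambda_1$ by $2\lambda_1-\bar\zeta$. This keeps $P$ real, preserves $|P(\lambda_1)|$, and does not increase $|P|$ on $(-\infty,\lambda_1]$. We may thus assume that all zeros have real part at most $\lambda_1$. Then $|r_1(z)|\ge|r_1(\lambda_1)|$ for $\lambda_1<z<\sigma_t$.

Put $w=\sqrt{z-\lambda_1}$ and $w_s=\sqrt{\sigma_s-\lambda_1}$. With products over $t_0<s\le t$, define

$$
r_2(z)=\frac12\left(\prod_s\frac{w_s+w}{w_s-w}+\prod_s\frac{w_s-w}{w_s+w}\right)
=\frac{\prod_s(w_s+w)^2+\prod_s(w_s-w)^2}{2\prod_s(\sigma_s-z)} .
$$

The numerator is even in $w$, so it is a polynomial of degree $t-t_0$ in $z$. Hence $r_1r_2\in\mathcal R_t$. For $z\le\lambda_1$, the number $w$ is imaginary and $|r_2(z)|\le1$. For $\lambda_1<z<\sigma_t$, the first product gives $r_2(z)\ge\frac12\exp\sum_sg(u(z)-u(\sigma_s))$. Using $r_1r_2$ in the definition of $\kappa_t(z)$ proves the claim. $\square$

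**Proof of Lemma 4.2**

To include infinite shifts, normalize $q_t(z)=\prod_{s\le t}(1-z/\sigma_s)$. Let

$$
\mathcal R_t=\{P/q_t:\deg P\le t\},\qquad\mathcal Q_t=\{P/q_t^2:\deg P\le2t\}.
$$

Write $\varphi_s(z)=1/(\sigma_s-z)$ for a finite shift and $\varphi_s(z)=z$ for an infinite one. In both cases, $\mathcal R_{t-1}+\varphi_t\mathcal R_{t-1}\subseteq\mathcal R_t$. Put $R=e^H$.

**I) The eigenvalues.** The substitution $z=b/(1-w^2)$ maps $i[0,\infty]$ onto $[0,b]$. Let $\xi_1,\dots,\xi_N$ be the images of $w=0$, of $w=\infty$, and of the points $ie^v$, where $v$ runs through a grid of spacing $1/(12T)$ covering

$$
\big[\log(\sqrt\Delta/(32T)),\ \log(32T)\big].
$$

Label them so that $\xi_N=0$. Then $T\le N\le C(T+D)^2$. We claim that, for any $t\le T$ shifts above $b'$ satisfying (8),

$$
|f(z)|\le2R^2\max_j|f(\xi_j)|\qquad(f\in\mathcal Q_t,\ 0\le z\le b'). \tag{14}
$$

Let $w_s=\sqrt{1-b/\sigma_s}\in[\sqrt\Delta,1]$ and $\|f\|=\max_{[0,b]}|f|$. The function $\tilde f(w)=f(b/(1-w^2))$ is an even polynomial of degree at most $4t$ divided by $\prod_s(w_s^2-w^2)^2$. The maximum principle gives

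$$
|\tilde f(w)|\le\|f\|\prod_s\left|\frac{w_s+w}{w_s-w}\right|^2\qquad(\operatorname{Re}w\ge0). \tag{15}
$$

By (8), this implies $|f|\le R^2\|f\|$ on $[0,b']$.

Together with evenness, (15) also gives $|\tilde f|\le3\|f\|$ in three regions: within angle $1/(2T)$ of the imaginary axis, for $|w|\le\sqrt\Delta/(4T)$, and for $|w|\ge4T$. In the first region, Cauchy's estimate yields $|\frac{d}{dv}\tilde f(ie^v)|\le6T\|f\|$ for real $v$. In the other two, the Schwarz lemma yields

$$
|\tilde f(w)-\tilde f(0)|\le\tfrac12\|f\|\ \ \Big(|w|\le\frac{\sqrt\Delta}{32T}\Big),\qquad
|\tilde f(w)-\tilde f(\infty)|\le\tfrac12\|f\|\ \ (|w|\ge32T).
$$

Every value of $f$ on $[0,b]$ is therefore within $\|f\|/2$ of its value at some $\xi_j$. This proves (14).

**II) The multiplicities.** Put $\bar m=r/N$. Let $\gamma_1,\dots,\gamma_{N-1}$ be independent standard Gaussians, and let $\gamma_N=-\sum_{j<N}\gamma_j$. In $\boldsymbol\Lambda$, give $\xi_j$ multiplicity $\lfloor\bar m(1+\rho\gamma_j)\rfloor$ for $j<N$, and give the remaining dimensions to $\xi_N$. If some $|\rho\gamma_j|$ exceeds $\frac14$, use zeros in place of all the $\gamma_j$. This exception has probability at most $8N\rho$.

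Since

$$
\frac1{\bar m}\le\frac{r'}{\bar m}\le N\rho^2, \tag{16}
$$

all multiplicities of $\boldsymbol\Lambda$ and $\boldsymbol\Lambda^-$ lie in $[\bar m/2,2\bar m]$.

**III) Reduction to inner products.** This step adapts the simulation idea of Chewi et al. [2024], using sequential sampling of a Haar matrix as in Lu [2021]. Write the input as $\mathbf Q\mathbf M\mathbf Q^\top$, where $\mathbf M$ is one of the two direct sums. Let $\mathbf z_1,\dots,\mathbf z_T$ be independent standard Gaussian vectors.

Maintain orthonormal lists $(\mathbf e_i)$ and $(\mathbf f_i)$, initially empty, such that $\mathbf Q$ is conditionally Haar subject to $\mathbf Q\mathbf f_i=\mathbf e_i$. Answer the query $(\sigma_t,\mathbf x)$ in three steps.

1. If $\mathbf x\notin\operatorname{span}(\mathbf e_i)$, append its normalized Gram–Schmidt residual to $(\mathbf e_i)$. The preimage of that vector is uniform on the unit sphere of $\operatorname{span}(\mathbf f_i)^\perp$. Generate it as the normalized residual of $\mathbf z_t$, and append it to $(\mathbf f_i)$.
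2. Form $\mathbf y=\varphi_t(\mathbf M)\sum_i(\mathbf e_i^\top\mathbf x)\mathbf f_i$. If $\mathbf y\notin\operatorname{span}(\mathbf f_i)$, append its normalized residual to $(\mathbf f_i)$, and append a fresh uniform unit vector of $\operatorname{span}(\mathbf e_i)^\perp$ to $(\mathbf e_i)$.
3. Return $\sum_i(\mathbf f_i^\top\mathbf y)\mathbf e_i$.

Each step preserves the stated conditional law, so the answers have the correct joint distribution. The vectors $\mathbf f_i$ can be stored as formal linear combinations. The simulator then needs only inner products among the $\mathbf z_i$ and the vectors $\mathbf y$.

All these vectors have the form $\sum_{i\le T}a_i(\mathbf M)\mathbf z_i$, where the vector-valued function $\mathbf a=(a_i)$ belongs to a space $\mathcal S_t$ of the form

$$
\mathcal S_0=\{\text{constant functions}\},\qquad\mathcal S_t=\mathcal S_{t-1}+\mathbb R\,\varphi_t\mathbf s_t,\qquad\mathbf s_t\in\mathcal S_{t-1}.
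$$

Let $\mathcal F_t$ be the span of the matrix-valued functions $\frac12(\mathbf a\tilde{\mathbf a}^\top+\tilde{\mathbf a}\mathbf a^\top)$ with $\mathbf a,\tilde{\mathbf a}\in\mathcal S_t$. Condition on the components of the $\mathbf z_i$ in the block $\mathbf C$. Up to a known constant, each requested inner product is

$$
\sum_{j=1}^N\langle\mathbf F(\xi_j),\mathbf W_j\rangle+\iota\sum_l\langle\mathbf F(\zeta_l),\mathbf W_l'\rangle,\qquad\mathbf F\in\mathcal F_t. \tag{17}
$$

Here $\iota=0$ for the first input and $\iota=1$ for the second, the $\zeta_l$ are the distinct eigenvalues of $\mathbf E$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Given the multiplicities, the $\mathbf W_j$ and $\mathbf W_l'$ are independent $T\times T$ Wishart matrices with those multiplicities as degrees of freedom.

**IV) Gaussian approximation.** Let $\mathbf Z$ be a symmetric Gaussian matrix with $\langle\mathbf F,\mathbf Z\rangle\sim\mathcal N(0,2\|\mathbf F\|_F^2)$ for symmetric $\mathbf F$. A Wishart matrix $\mathbf W$ with $m\ge2T+6$ degrees of freedom is within total variation distance $C\sqrt{T^3/m}$ of $m\mathbf I+\sqrt m\,\mathbf Z$. This approximation goes back to Jiang and Li [2015] and Bubeck et al. [2016].

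To verify the stated rate, note that the Wishart score is $\frac12((m-T-1)\mathbf W^{-1}-\mathbf I)$. The standard moments

$$
\mathbb E\mathbf W^{-1}=\frac{\mathbf I}{m-T-1},\qquad\mathbb E\mathbf W^{-2}=\frac{(m-1)\,\mathbf I}{(m-T)(m-T-1)(m-T-3)}
$$

bound its Fisher information by $T(T+1)/(4(m-T-3))$. The two laws have the same mean and covariance. The Gaussian logarithmic Sobolev inequality therefore bounds their relative entropy by $\frac{T(T+1)}4\big(\frac m{m-T-3}-1\big)$, and Pinsker's inequality gives the rate.

Now replace the $\mathbf W_j$ by

$$
\widetilde{\mathbf W}_j=\big(\bar m(1+\rho\gamma_j)-\iota r'\mathbf 1_{j=N}\big)\mathbf I+\sqrt{\bar m}\,\mathbf Z_j ,
$$

where the $\mathbf Z_j$ are independent copies of $\mathbf Z$. Given nonexceptional $\gamma$, the total variation cost for index $j$ is at most

$$
C\left(\sqrt{\frac{T^3}{\bar m}}+N\sqrt{\frac T{\bar m}}+T\Big(\rho|\gamma_j|+\frac{N+r'}{\bar m}\Big)\right).
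$$

The three terms account for the Wishart approximation, the rounding of the mean, and the change of variance. By (16), summing over $j$ and averaging over $\gamma$ gives a total cost of at most $CN^3\rho$, including the exceptional event. The simulator halts if the replaced data make one of its operations undefined.

Write $\tau_{\mathbf F}(z)=\operatorname{tr}\mathbf F(z)-\operatorname{tr}\mathbf F(\xi_N)$, and let $r_l$ be the multiplicity of $\zeta_l$. After the replacement, (17) equals a known constant plus $\operatorname{noise}(\mathbf F)+\iota\operatorname{signal}(\mathbf F)$, where

$$
\operatorname{noise}(\mathbf F)=\bar m\rho\sum_{j<N}\gamma_j\tau_{\mathbf F}(\xi_j)+\sqrt{\bar m}\sum_j\langle\mathbf F(\xi_j),\mathbf Z_j\rangle,
$$

$$
\operatorname{signal}(\mathbf F)=\sum_l\Big(r_l\tau_{\mathbf F}(\zeta_l)+\langle\mathbf F(\zeta_l),\mathbf W_l'-r_l\mathbf I\rangle\Big).
$$

For fixed $\mathbf F$, the noise has variance $\|\mathbf F\|_*^2=\bar m^2\rho^2\alpha_1^2+2\bar m\alpha_2^2$, where

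$$
\alpha_1^2=\sum_j\tau_{\mathbf F}(\xi_j)^2,\qquad\alpha_2^2=\sum_j\|\mathbf F(\xi_j)\|_F^2 .
$$

**V) The signal is small.** For $\mathbf a,\tilde{\mathbf a}\in\mathcal S_t$, the entries $a_i$ belong to $\mathcal R_t$, and so do the minors $a_i\tilde a_j-a_j\tilde a_i$. Both facts follow by induction on $t$. For the minors, the coefficient of $\varphi_t^2$ is a multiple of a minor of $(\mathbf s_t,\mathbf s_t)$, which vanishes.

Let $\mathbf F\in\mathcal F_t$. Then $\tau_{\mathbf F}\in\mathcal Q_t$. By the Cauchy–Binet formula, every $2\times2$ minor of $\mathbf F$ also belongs to $\mathcal Q_t$. In particular,

$$
(\operatorname{tr}\mathbf F)^2-\|\mathbf F\|_F^2\in\mathcal Q_t,
$$

since this function is twice the sum of the principal $2\times2$ minors. Its absolute value at each $\xi_j$ is at most $T\alpha_2^2$. Applying (14) to this function and to $\tau_{\mathbf F}$ gives, for $z\in[0,b']$,

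$$
|\tau_{\mathbf F}(z)|\le2R^2\alpha_1,\qquad
\|\mathbf F(z)\|_F\le|\operatorname{tr}\mathbf F(z)|+\sqrt{2T}R\alpha_2\le2R^2\alpha_1+3\sqrt TR\alpha_2 .
$$

Put $\Xi=\sum_l\|\mathbf W_l'-r_l\mathbf I\|_F$. It follows that

$$
|\operatorname{signal}(\mathbf F)|\le\chi\|\mathbf F\|_*,\qquad
\chi=\frac{2R^2(r'+\Xi)}{\bar m\rho}+\frac{3\sqrt TR\,\Xi}{\sqrt{\bar m}} . \tag{18}
$$

Since $\mathbb E\|\mathbf W_l'-r_l\mathbf I\|_F^2=r_lT(T+1)$, we have $\mathbb E\Xi\le T\sqrt{2Nr'}$. The assumption $R^2r'\le\rho^2r$ then gives $\mathbb E\chi\le CN^3\rho$.

**VI) Adaptivity.** Condition also on the $\mathbf W_l'$ and on the private randomness of the test and the simulator. Orthonormalize the requested functions as they arrive, with respect to $\|\cdot\|_*$. A residual of seminorm zero has neither noise nor signal, by (18), and can be discarded.

For the remaining functions $\mathbf F_1,\mathbf F_2,\dots$, each new observation, less its known constant, has conditional law $\mathcal N(\iota\operatorname{signal}(\mathbf F_i),1)$ given the past. Applying (18) to $\sum_i\operatorname{signal}(\mathbf F_i)\mathbf F_i$ shows that $\sum_i\operatorname{signal}(\mathbf F_i)^2\le\chi^2$ along every history. By the chain rule, the relative entropy between the two observation sequences is at most $\chi^2/2$. Their total variation distance is thus at most $\chi/2$.

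Averaging, and adding the costs of Step IV for both inputs, gives the bound $CN^3\rho$. $\square$

**Proof of Lemma 4.3**

Suppose that $|X(\mathbf u)|<W$. The list is nonempty, since otherwise $X(\mathbf u)=J$ and $U>2W$. Let $a_1<\dots<a_{S'}$ be its records, and put $a_{S'+1}=\infty$. Let $m_i$ count the entries from the $i$-th record up to, but excluding, the next one. Then $\sum_im_i\le T$.

Every point of $J$ at or below $a_1$ is exposed. For $v\in(a_i,a_{i+1}]$, the sum in (9) is at most

$$
P_i(v)=\sum_{l\le i}m_lg(v-a_l).
$$

This function decreases continuously from $\infty$ to $0$ on $(a_i,\infty)$. Let $a_i+h_i$ be the largest $v\le a_{i+1}$ with $P_i(v)\ge H$. The unexposed points of $J\cap(a_i,a_{i+1}]$ have measure at most $h_i+\eta$. Hence

$$
\sum_ih_i\ge U-W-S\eta=U-2W .
$$

Multiply the inequality $P_i(a_i+h_i)\ge H$ by $e^{h_i/2}-1$, and sum over the indices with $h_i>\ell$. In the resulting sum, the coefficient of $m_l$ is

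$$
\sum_{i\ge l,\ h_i>\ell}(\bar x_i-x_i)\,G(x_i),\qquad G(x)=\frac1x\log\frac{1+x}{1-x},
$$

where $\bar x_i=e^{-(a_i-a_l)/2}$ and $x_i=\bar x_ie^{-h_i/2}$.

The intervals $(x_i,\bar x_i)$ are disjoint subsets of $(0,1)$, the function $G$ is increasing, and $x_i\le e^{-\ell/2}$. The coefficient is therefore at most $\int_0^1G=\pi^2/4$, and also at most $G(e^{-\ell/2})=e^{\ell/2}g(\ell)$. Setting $h_i=0$ for $S'<i\le S$, we obtain

$$
T\min\Big\{\frac{\pi^2}4,\ e^{\ell/2}g(\ell)\Big\}
\ge H\sum_{h_i>\ell}\big(e^{h_i/2}-1\big)
\ge H\sum_{i=1}^S\big(e^{h_i/2}-e^{\ell/2}\big)
\ge HS\big(e^{(U-2W)/(2S)}-e^{\ell/2}\big),
$$

where the last step is Jensen's inequality. This contradicts (7). $\square$
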